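\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\He}{\operatorname{He}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Approximation of convex bodies using hyperbolic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the approximation of convex bodies in $\RR^n$ by bodies whose gauge function is the largest root of a hyperbolic polynomial of degree $d$. For positively curved bodies of class $C^s$ with $s>2$ we prove the optimal rate $d^{-s}$ in every dimension, and for analytic ones an exponential rate. At smoothness two the behavior changes abruptly. In high dimension there are bodies of class $C^{1,1}$, with curvature arbitrarily close to that of the ball, for which the rate is only $d^{-\Theta(1/n)}$.
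\end{abstract}

\maketitle

\section{Introduction}

Let $K\subseteq\RR^n$, $n\geq 2$, be a convex body, that is, a compact convex set with the origin in its interior. It is determined by its \emph{gauge function} $\gamma_K(u):=\inf\{\lambda>0: u\in\lambda K\}$, and we compare bodies through the supremum norm of their gauges on the unit sphere $S:=S^{n-1}$. Meroni, Miller and Velasco \cite{MMV} proposed replacing $K$ by a \emph{polygauge body}, whose gauge agrees on $S$ with a polynomial of degree $d$. They showed that the error can be made $O(1/d)$ without losing convexity. This exponent does not depend on $n$. By contrast, polytopes with $d$ facets achieve the rate $d^{-2/(n-1)}$ \cite{Dud}, and no better if $K$ is smooth and positively curved \cite{Gru}.

A polynomial can encode a gauge in a second way, which makes convexity automatic. A real form $p(t,u)$ of degree $d\geq1$ on $\RR\times\RR^n$ is \emph{hyperbolic} if $p(1,0)\neq0$ and $t\mapsto p(t,u)$ has only real roots for every $u\in\RR^n$. G\aa rding \cite{Gar} proved that the largest root $\lambda_p(u)$ is a convex function of $u$. We call a convex body with gauge $\lambda_p$ a \emph{hyperbolic body of degree $d$}. These are the bounded rigidly convex sets of Helton and Vinnikov \cite{HV}. They include polytopes with $d$ facets and spectrahedra defined by $d\times d$ matrices. Interior point methods apply to all of them, since $-\log|p|$ is a self-concordant barrier with parameter $d$ \cite{Gul}. We study the error
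\[
E_d(K):=\inf\left\{\|\gamma_K-\lambda_p\|_\infty : p\text{ hyperbolic of degree at most }d\right\},
\]
with two questions in mind.
\begin{enumerate}
\item {\it Does $E_d(K)$ decay as for polygauge bodies, or as for polytopes?} A form of degree $d$ in $n+1$ variables has on the order of $d^n$ coefficients, which leaves room for an exponent independent of $n$. However, all $d$ roots must stay real while the largest one is being adjusted.
\item {\it How far is an algebraic convex body from being hyperbolic?} A single line through the origin that meets the Zariski closure of $\partial K$ in a nonreal point rules out an exact description in every degree \cite{HV}. This test gives no information about approximate descriptions.
\end{enumerate}

We say that $K$ is \emph{positively curved} if $\partial K$ is of class $C^2$ and has positive Gauss curvature everywhere. For noninteger $s$, the symbol $C^s$ denotes the usual H\"older class. Our main result says that, for such bodies, hyperbolic polynomials attain the classical rates of unconstrained polynomial approximation.

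\begin{theorem}\label{thm:main}
Let $K\subseteq\RR^n$ be a positively curved convex body.
\begin{enumerate}
\item ({\it Jackson estimate}) If $\partial K$ is of class $C^s$ for a real number $s>2$, then there is a constant $C$ such that for every $d\geq2$ some hyperbolic body $K'$ of degree at most $d$ satisfies
\[
K\subseteq K'\subseteq\left(1+Cd^{-s}\right)K .
\]
\item ({\it Bernstein estimate}) If $\partial K$ is real analytic, then the same holds with $d^{-s}$ replaced by $e^{-cd}$, for some $c=c(K)>0$.
\item ({\it Structure}) In both cases $K'$ can be defined by a product of a bounded number of hyperbolic polynomials. In suitable linear coordinates, each factor is a constant multiple of a \emph{nested quadratic}
\[
\Big(\cdots\big((t^2-q_0(u))^2-q_1(u)\big)^2\cdots\Big)^2-q_{J-1}(u),
\]
where $q_j$ is a form of degree $2^{j+1}$.
\end{enumerate}
\end{theorem}

The exponent in part (1) is sharp. Let $\mathcal K_s(\delta)$ be the set of origin-symmetric convex bodies in $\RR^n$ with $\|\gamma_K-1\|_{C^s(S)}\leq\delta$.

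\begin{theorem}\label{thm:sharp}
Let $s>2$ and let $\delta>0$ be small enough in terms of $n$ and $s$. There are $c,C>0$ such that
\[
c\,d^{-s}\leq\sup_{K\in\mathcal K_s(\delta)}E_d(K)\leq C\,d^{-s}\qquad\text{for all }d\geq2 .
\]
Moreover, there is a single body $K\in\mathcal K_s(\delta)$ for which $E_d(K)=O(d^{-s'})$ fails for every $s'>s$.
\end{theorem}

Letting $s$ decrease to $2$, one might expect a rate close to $d^{-2}$ for all convex bodies, or at least for those whose curvatures lie between two positive constants. A count of coefficients does not exclude this. Our last theorem shows that it is false in high dimension. Call $K$ \emph{$\delta$-round} if both $\gamma_K-(1-\delta)|\cdot|$ and $(1+\delta)|\cdot|-\gamma_K$ are convex. The gauge of such a body is of class $C^{1,1}$ on $S$, and its Hessian lies between $1-\delta$ and $1+\delta$ times the Hessian of the Euclidean norm.

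\begin{theorem}\label{thm:curse}
Neither smoothness nor curvature can be dropped from Theorem~\ref{thm:main}.
\begin{enumerate}
\item ({\it Smoothness two}) For every $\delta\in(0,1)$ there are $c,C,n_0>0$, depending only on $\delta$, such that for each $n\geq n_0$ some $\delta$-round body $K\subseteq\RR^n$ satisfies
\[
E_d(K)\geq c\,d^{-C/n}\qquad\text{for all }d\geq1 .
\]
\item ({\it Degenerating curvature}) There are absolute constants $C,n_0$ with the following property. For $n\geq n_0$ and $s>2$ there are $c>0$ and smooth convex bodies $K_d\subseteq\RR^n$, whose gauges are bounded in $C^s(S)$ and bounded away from zero uniformly in $d$, such that $E_d(K_d)\geq c\,d^{-Cs/n}$ for all $d\geq1$.
\end{enumerate}
\end{theorem}

Thus, for positively curved bodies, accuracy $\varepsilon$ is reached in degree $O(\varepsilon^{-1/s})$ as soon as $s>2$, while in the class $C^{1,1}$ it can require degree $(c/\varepsilon)^{n/C}$. We do not determine the best constant $C$ in this exponent, and we do not settle the borderline class $C^2$.

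As far as we know, the only general upper bound for $E_d(K)$ in the literature is the one given by polytopes. It is also the bound that O'Reilly and Chandrasekaran \cite{OC} use for spectrahedra, for which they obtain lower bounds from a dimension count. Other algebraic classes have been studied by Barvinok \cite{Bar}, who allows projections of spectrahedra, and by Kro\'o \cite{Kro}, who uses sublevel sets of convex polynomials. For $n\geq4$, Theorem~\ref{thm:sharp} cannot be obtained from determinants (Proposition~\ref{prop:spectrahedra}).

The proof of Theorem~\ref{thm:main} starts from a known principle: a real-rooted polynomial stays real-rooted when one adds a constant that is smaller in modulus than its critical values. Raghavendra, Ryder, Srivastava and Weitz \cite{RRSW} use it to perturb elementary symmetric polynomials by exponentially small amounts. It also underlies Saunderson's hyperbolic cubics $t^3-3t|u|^2+2q(u)$ \cite{Sau}. One such perturbation of a Chebyshev polynomial of degree $d$ moves the largest root by only $O(d^{-2})$. We instead alternate perturbation and squaring, and correct one dyadic band of frequencies at each step. Each step multiplies the remaining error by about $4$, while passing to the next band gains a factor $2^{-s}$. This is where $s>2$ enters. The proof of Theorem~\ref{thm:curse} follows the sum of the exponentials of the roots along a nested sequence of balls, and shows that it loses a factor $e^{-cn}$ at every scale.

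Section~\ref{sec:basics} collects the facts we need about hyperbolic polynomials. We prove Theorem~\ref{thm:main} in Section~\ref{sec:approx}, and Theorems~\ref{thm:sharp} and~\ref{thm:curse} in Section~\ref{sec:lower}. Section~\ref{sec:apps} draws consequences for algebraic bodies and spectrahedra.

\section{Hyperbolic polynomials and hyperbolic bodies}\label{sec:basics}

In this section we recall two classical theorems, derive an inequality for the roots (Lemma~\ref{lem:ridge}), and give a criterion for a nested quadratic to be hyperbolic (Lemma~\ref{lem:nested}). We write $u=(u',u_n)\in\RR^{n-1}\times\RR$ and $\ee=(1,0)\in\RR\times\RR^n$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Functions associated to hyperbolic polynomials}
The \emph{hyperbolicity cone} of $p$ is $\Lambda_p:=\{(t,u):t\geq\lambda_p(u)\}$. A product of hyperbolic polynomials is hyperbolic, and $\lambda_{pq}=\max(\lambda_p,\lambda_q)$.

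\begin{theorem}\label{thm:classical}
Let $p$ be hyperbolic of degree $d$.
\begin{enumerate}
\item (\cite{Gar}) The cone $\Lambda_p$ is convex. If $T\in GL_{n+1}(\RR)$ and $T\ee$ is an interior point of $\Lambda_p$, then $p\circ T$ is hyperbolic and $\Lambda_{p\circ T}=T^{-1}\Lambda_p$.
\item (\cite{HV,LPR}) For all $\xi,\zeta\in\RR^n$ there are real symmetric $d\times d$ matrices $A,B$ such that $p(t,a\xi+b\zeta)=p(\ee)\det(tI-aA-bB)$ as polynomials in $t,a,b$.
\end{enumerate}
\end{theorem}

For $z\in\CC^n$ let $\lambda_1(z),\dots,\lambda_d(z)$ be the roots of $p(\cdot,z)$, and put
\[
M_p(z):=\sum_{i=1}^d e^{\lambda_i(z)} .
\]
The next lemma transfers a standard matrix inequality through Theorem~\ref{thm:classical}(2), a device used by Gurvits \cite{Gur}. Its last assertion also follows from \cite{BGLS}.

\begin{lemma}\label{lem:ridge}
The function $M_p$ is entire and satisfies $|M_p(\xi+i\zeta)|\leq M_p(\xi)$ for $\xi,\zeta\in\RR^n$. Moreover, $\log M_p$ is convex on $\RR^n$.
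\end{lemma}

\begin{proof}
The power sums of the roots are polynomials in $z$ and the roots are locally bounded, so $M_p$ is entire. Take $A,B$ as in Theorem~\ref{thm:classical}(2), and an orthonormal basis $v_1,\dots,v_d$ of $\CC^d$ in which $A+iB$ is triangular. The eigenvalues of $A+iB$ have real parts $\langle Av_j,v_j\rangle$. By Jensen's inequality,
\[
|M_p(\xi+i\zeta)|\leq\sum_j e^{\langle Av_j,v_j\rangle}\leq\sum_j\langle e^Av_j,v_j\rangle=M_p(\xi).
\]
Expanding $|M_p(\xi+i\tau\zeta)|^2\leq M_p(\xi)^2$ to second order in $\tau$ gives $M_p\,\partial_\zeta^2M_p\geq(\partial_\zeta M_p)^2$ at $\xi$.
\end{proof}

\subsection{Nested quadratics}

\begin{example}
If $q_j=2|u|^{2^{j+1}}$ for all $j$, then for $u\in S$ the nested quadratic of Theorem~\ref{thm:main}(3) is a rescaled Chebyshev polynomial of degree $2^J$. Its largest root is Vi\`ete's radical $\sqrt{2+\sqrt{2+\cdots+\sqrt2}}$, and the associated body is a ball.
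\end{example}

In one variable, compositions of varying quadratics are a known source of Cantor sets in potential theory \cite{Gon}. Here the quadratics also depend on $u$. It is convenient to normalize them so that the intermediate radicals are close to $1$.

\begin{lemma}\label{lem:nested}
Let $\frac14\geq\eta_0\geq\eta_1\geq\dots>0$ and put $\kappa_j:=\frac{1-\eta_j}{2+\eta_j}$. Let $q_j(u)$ be forms of degree $2^{j+1}$ with $|q_j-(1-\kappa_j)|\leq\eta_j$ on $S$, and define
\[
P_0:=t,\qquad P_{j+1}:=(P_j^2-q_j)/\kappa_j .
\]
Let $J\geq1$ and let $\varphi(u)$ be a form of degree $2^J$ with $0\leq\varphi\leq1$ on $S$. Then $p:=P_J-\varphi$ is hyperbolic and is a constant multiple of a nested quadratic. For $u\in S$ we have $\lambda_p(u)=r_0$, where
\[
r_J:=\varphi(u),\qquad r_j:=\sqrt{q_j(u)+\kappa_jr_{j+1}} .
\]
If $\varphi(u)=1$, then $r_j\geq1-\eta_j$ for all $j\leq J$.
\end{lemma}

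\begin{proof}
The form $p$ has degree $2^J$ and $p(\ee)>0$. Making each $P_j$ monic in $t$ exhibits it as a multiple of a nested quadratic. Fix $u\in S$. We claim that for $|r|\leq1+\eta_j$ the polynomial $P_j(\cdot,u)-r$ is real-rooted, and that its largest root $\theta_j(r)$ increases with $r$. This is clear for $j=0$. If $|r|\leq1+\eta_{j+1}$, then
\[
0=1-\eta_j-\kappa_j(2+\eta_j)\leq q_j(u)+\kappa_jr\leq1+\eta_j+\kappa_j\eta_j\leq(1+\eta_j)^2 .
\]
Hence $r':=\sqrt{q_j(u)+\kappa_jr}$ lies in $[0,1+\eta_j]$, and $P_{j+1}-r=\kappa_j^{-1}(P_j-r')(P_j+r')$. This proves the claim for $j+1$, with $\theta_{j+1}(r)=\theta_j(r')$. Hyperbolicity and the formula for $\lambda_p$ follow.

Finally, suppose that $r_{j+1}\geq1-\eta_{j+1}$. Since $\kappa_j\leq\frac12$, we get $r_j^2\geq1-\frac32\eta_j\geq(1-\eta_j)^2$. The last assertion follows by downward induction.
\end{proof}

\section{Hyperbolic approximation}\label{sec:approx}

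This section contains the proof of Theorem~\ref{thm:main}. The central step is Theorem~\ref{thm:radicals}, which approximates even functions close to $1$ by nested square roots. A projective change of coordinates then reduces a small piece of any positively curved boundary to this case.

\subsection{Polynomial expansions}
Let $\RR[S]_{\leq l}$ be the space of restrictions to $S$ of polynomials of degree at most $l$. If $l$ is even, then every even function in $\RR[S]_{\leq l}$ is the restriction of a form of degree $l$, as one sees by multiplying homogeneous components by powers of $|u|^2$.

\begin{definition}
An \emph{expansion} of a function $f$ on $S$ is a series $f=\sum_{l\geq2}f_l$ of even functions $f_l\in\RR[S]_{\leq l}$ with $\sum_l\|f_l\|_\infty<\infty$. Put $\Gamma:=\{u\in S:|u_n|\geq\frac34\}$. For $s>0$ and $\sigma>1$ we attach to an expansion the numbers
\[
N_s(f):=\sup_{m>0}\ m^s\sum_{l>m}\|f_l\|_\infty,\qquad A_\sigma(f):=\sum_l\sigma^l\sup_\Gamma|f_l| .
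\]
\end{definition}

Jackson's theorem on the sphere \cite{Rag} states that every $f\in C^s(S)$ is within $C\|f\|_{C^s}\,m^{-s}$ of $\RR[S]_{\leq m}$, with $C=C(n,s)$. Take the even parts of such approximants for $m=2,4,8,\dots$ and form consecutive differences. This shows that every even $f\in C^s(S)$ has an expansion with
\begin{equation}\label{eq:jackson}
N_s(f)\leq C(n,s)\,\|f\|_{C^s}.
\end{equation}

For analytic bodies we need expansions that also converge exponentially on $\Gamma$. Results of this kind are known in one variable \cite{ST}, and we prove the version that we use.

\begin{lemma}\label{lem:analytic}
There are $C>0$ and $\sigma>1$, depending only on $n$, with the following property. Let $F:\RR^n\to\RR$ be even and supported in $\{|v|\leq2\}$, with $\|F\|_{C^{n+6}}\leq1$. Put $r=\frac1{100}$. Suppose that for each $u\in\Gamma$ the restriction of $F$ to $\{|v-u|<r\}$ extends holomorphically to the complex ball of the same center and radius, with modulus at most $1$. Then $F|_S$ has an expansion with $N_3(F)+A_\sigma(F)\leq C$.
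\end{lemma}

\begin{proof}
For an integer $m\geq1$ put $\ell:=\lfloor r^2m/32\rfloor+n+6$. Let $Z$ be a standard Gaussian vector in $\RR^n$, let $\He_\alpha$ be the Hermite polynomials, and define
\[
R(y):=\sum_{|\alpha|\leq\ell}\frac{\He_\alpha(0)\He_\alpha(y)}{\alpha!},\qquad F_m(u):=\EE\left[R(Z)\,F\left(u+Z/\sqrt m\right)\right].
\]
By orthogonality, $\EE[R(Z)q(Z)]=q(0)$ whenever $\deg q\leq\ell$. Also $\EE R(Z)^2\leq(\ell+1)^n$, because $\He_\alpha(0)^2\leq\alpha!$. So if $q$ is a Taylor polynomial of $F$ at $u$ of degree at most $\ell$, then
\begin{equation}\label{eq:hermite}
|F_m(u)-F(u)|^2\leq(\ell+1)^n\,\EE\left[(F-q)\left(u+Z/\sqrt m\right)^2\right].
\end{equation}
Taking $q$ of degree $n+5$ gives $|F_m-F|\leq Cm^{-3}$ on $S$.

For $u\in\Gamma$ take $q$ of degree $\ell$. By Cauchy's estimates, the term of degree $j$ in the Taylor series of $v\mapsto F(u+v)$ is at most $(|v|/r)^j$. Treating $|v|\leq r/2$ and $|v|>r/2$ separately, we find $|(F-q)(u+v)|\leq3(2|v|/r)^{\ell+1}$ for all $v\in\RR^n$. Since $\EE|Z|^{2\ell+2}\leq(n+2\ell)^{\ell+1}$, inequality \eqref{eq:hermite} gives
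\[
|F_m(u)-F(u)|^2\leq9(\ell+1)^n\left(\frac{4(n+2\ell)}{r^2m}\right)^{\ell+1}\leq Ce^{-cm},
\]
because the fraction tends to $\frac14$ as $m\to\infty$.

It remains to replace $F_m$ by a polynomial. The formula
\[
F_m(z)=\left(\frac m{2\pi}\right)^{n/2}\int F(v)\,R\big(\sqrt m(v-z)\big)\,e^{-\frac m2\sum_i(v_i-z_i)^2}\,dv
\]
shows that $F_m$ is even and entire. We have $|\He_j(0)|\leq j^{j/2}$. Cauchy's estimate for the generating function $e^{w\zeta-\zeta^2/2}$ on $|\zeta|=\sqrt m$ gives $|\He_j(w)|/j!\leq m^{-j/2}e^{\sqrt m|w|+m/2}$. Since $\ell\leq Cm$, it follows that $|F_m(z)|\leq e^{Cm}$ for complex $|z|\leq2$. Hence there is an integer $D=D(n)\geq2$ such that the Taylor polynomial $Q_m$ of $F_m$ at $0$ of degree $Dm$ is within $e^{-m}$ of $F_m$ on $S$.

Now put $f_D:=Q_1$ and $f_{Dm}:=Q_m-Q_{m/2}$ for $m=2,4,8,\dots$, and let all other terms be zero. Then $|f_{Dm}|\leq Cm^{-3}$ on $S$ and $|f_{Dm}|\leq Ce^{-cm}$ on $\Gamma$. The lemma follows for $\sigma$ close enough to $1$.
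\end{proof}

\subsection{Approximation of even functions via nested square roots}

\begin{theorem}\label{thm:radicals}
For every $s>2$ there is $\eta\in(0,\frac14]$ with the following property. Let $H=1+f$, where $f$ has an expansion with $N_s(f)\leq\eta/4$, and let $d=2^J\geq2$. Then there are a form $P(t,u)$ of degree $d$ and a function $\omega$ on $S$ with $|\omega|\leq\frac18$ such that:
\begin{enumerate}
\item For every form $\varphi(u)$ of degree $d$ with $0\leq\varphi\leq1$ on $S$, the form $p=P-\varphi$ is hyperbolic and a multiple of a nested quadratic. On $S$ it satisfies
\[
\lambda_p-H=\vartheta\cdot(\varphi-1-\omega)\qquad\text{for some function }0<\vartheta\leq1 .
\]
\item If $\varphi=|u|^d$, then $\|\lambda_p-H\|_\infty\leq4N_s(f)\,d^{-s}\leq d^{-s}$.
\item For every $\sigma>1$ there are $\alpha>0$ and $j_0$, depending only on $\sigma$, such that $A_\sigma(f)\leq\alpha$ and $J\geq j_0$ imply $|\omega|\leq\sigma^{-d/2}$ on $\Gamma$.
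\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta_j:=\eta\,2^{-(s-2)j}$. Since $s>2$, we can choose $\eta\leq\frac14$ so small that
\begin{equation}\label{eq:product}
\prod_{j\geq0}(1+2\eta_j)(1+2^{s-1}\eta_j)\leq2 .
\end{equation}
The numbers $\kappa_j$ of Lemma~\ref{lem:nested} satisfy $2\leq\kappa_j^{-1}\leq2(1+2\eta_j)\leq3$.

\emph{The recursion.} Starting from $f^{(0)}:=f$, we define expansions $f^{(j)}$ whose terms vanish for $l\leq2^j$. Given $f^{(j)}$, put
\[
q_j:=1-\kappa_j+2\sum_{l\leq2^{j+1}}f^{(j)}_l,\qquad
f^{(j+1)}_l:=\frac1{\kappa_j}\Big(2f^{(j)}_l+\sum_{a+b=l}f^{(j)}_af^{(j)}_b\Big)\quad\text{for }l>2^{j+1}.
\]
We regard $q_j$ as a form of degree $2^{j+1}$. Every nonzero product $f_a^{(j)}f_b^{(j)}$ has $a+b>2^{j+1}$. Therefore the functions $y_j:=1+f^{(j)}$ satisfy
\begin{equation}\label{eq:recursion}
y_0=H,\qquad y_j^2=q_j+\kappa_jy_{j+1}\quad\text{on }S .
\end{equation}

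We claim that
\begin{equation}\label{eq:induction}
N_s(f^{(j)})\leq4^jN_s(f)\prod_{i<j}(1+2\eta_i)(1+2^{s-1}\eta_i).
\end{equation}
Assume this for some $j$. Taking $m=2^j$ in the definition of $N_s$ and using \eqref{eq:product}, we get
\begin{equation}\label{eq:mass}
\sum_l\|f^{(j)}_l\|_\infty\leq2N_s(f)\,2^{-(s-2)j}\leq\eta_j/2 .
\end{equation}
If $a+b>m$, then $a>m/2$ or $b>m/2$. Hence
\[
\sum_{a+b>m}\|f^{(j)}_a\|_\infty\|f^{(j)}_b\|_\infty\leq\eta_j\,(m/2)^{-s}N_s(f^{(j)}).
\]
It follows that $N_s(f^{(j+1)})\leq2(1+2\eta_j)(2+2^s\eta_j)N_s(f^{(j)})$, which is \eqref{eq:induction} for $j+1$.

By \eqref{eq:mass} we have $|q_j-(1-\kappa_j)|\leq\eta_j$ on $S$, so Lemma~\ref{lem:nested} applies. Put $P:=P_J$ and $\omega:=f^{(J)}$. Again by \eqref{eq:mass}, $|\omega|\leq2N_s(f)d^{2-s}\leq\frac18$.

(1) Fix $u\in S$. The radicals $r_j$ of Lemma~\ref{lem:nested} obey the same recursion \eqref{eq:recursion} as the numbers $y_j=y_j(u)$. Subtracting gives $(r_j-y_j)(r_j+y_j)=\kappa_j(r_{j+1}-y_{j+1})$, and so
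\[
\lambda_p(u)-H(u)=\vartheta(u)\big(\varphi(u)-1-\omega(u)\big),\qquad\vartheta(u):=\prod_{j<J}\frac{\kappa_j}{r_j+y_j}.
\]
Each factor lies in $(0,1)$, because $\kappa_j\leq\frac12$, $r_j\geq0$ and $y_j\geq\frac78$.

(2) If $\varphi=1$ on $S$, then $r_j$ and $y_j$ are both at least $1-\eta_j$. The $j$-th factor is then at most $(1+2\eta_j)/4$. Hence $\vartheta\leq2d^{-2}$ by \eqref{eq:product}, and the claim follows from the bound on $\omega$.

(3) The numbers $A_j:=A_\sigma(f^{(j)})$ satisfy $A_{j+1}\leq3(2A_j+A_j^2)\leq9\max(A_j,A_j^2)$. Choose $j_0$ with $9^{2^{-j_0}}\leq\sqrt\sigma$ and put $\alpha:=9^{-j_0}$, so that $A_{j_0}\leq1$. The numbers $B_j:=9\max(A_j,1)$ satisfy $B_{j_0}=9$ and $B_{j+1}\leq B_j^2$. Thus $A_J\leq9^{2^{J-j_0}}\leq\sigma^{d/2}$. All terms of $\omega$ have $l>d$, so $|\omega|\leq\sigma^{-d}A_J\leq\sigma^{-d/2}$ on $\Gamma$.
\end{proof}

\subsection{Constructing hyperbolic approximations}
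Let $\mathcal C_K:=\{(t,v):t\geq\gamma_K(v)\}$ be the cone over $K$. The standard parabolic rescaling at a boundary point makes $\mathcal C_K$ close to the cone over a ball. We also need an even function that lies below the new gauge on the whole sphere. For this reason we rescale towards an ellipsoid that is slightly smaller than the ball and touches it at one point.

\begin{lemma}\label{lem:local}
Let $K$ be positively curved and of class $C^s$ with $s>2$. Let $z\in\partial K$ and $\delta>0$. There are $T\in GL_{n+1}(\RR)$, a sublinear function $h$ on $\RR^n$, and an even function $H=1+f$ on $S$ such that:
\begin{enumerate}
\item $T\mathcal C_K=\{(t,u):t\geq h(u)\}$ and $T(1,z)=(1,e_n)$;
\item $H\leq h$ on $S$, with equality where $u_n\geq\frac12$;
\item $f$ has an expansion with $N_s(f)\leq\delta$.
\end{enumerate}
If $\partial K$ is analytic, then (3) can be replaced by $N_3(f)+A_\sigma(f)\leq\delta$, with $\sigma$ as in Lemma~\ref{lem:analytic}.
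\end{lemma}

\begin{proof}
Choose affine coordinates $(x,y)\in\RR^{n-1}\times\RR$ centered at $z$ in which $K$ is given near $z$ by $y\geq g(x)$, where $g(x)=|x|^2+o(|x|^2)$. For small $\tau>0$ put
\[
K_\tau:=\{(x,y):(\tau x,\tau^2y)\in K\},\qquad R_\tau(x):=\tau^{-2}g(\tau x)-|x|^2 .
\]
On any fixed bounded set, $K_\tau$ is given by $y\geq|x|^2+R_\tau(x)$ once $\tau$ is small. Because $s>2$, we have $R_\tau\to0$ in $C^s$ on bounded sets as $\tau\to0$. In the analytic case $R_\tau\to0$ uniformly on bounded subsets of $\CC^{n-1}$.

The cone $\mathcal C_K$ is linearly isomorphic to $\{(w,x,y):w\geq0,\ (x,y)\in wK_\tau\}$. For small $\beta>0$, let $T$ be this isomorphism followed by the change of coordinates
\[
t=w+(1+\beta)y,\qquad u'=2x,\qquad u_n=w-(1-\beta)y .
\]
Then $T(1,z)=(1,e_n)$, and
\begin{equation}\label{eq:lorentz}
2w=(1-\beta)t+(1+\beta)u_n,\qquad t^2-|u|^2=4(wy-|x|^2)+\beta(t-u_n)^2 .
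\end{equation}
The ray through $\ee$ corresponds to the point $(x,y)=(0,\frac1{1-\beta})$, which is interior to $K_\tau$ for small $\tau$. So $T\mathcal C_K$ is the epigraph of a sublinear function $h$, and its boundary is the graph of $h$. This proves (1).

Fix a smooth function $\chi:\RR\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $H$ be the even function on $S$ given by
\[
H(u):=1+\chi(u_n)\,(h(u)-1)\qquad\text{for }u_n\geq0 .
\]

\emph{Smallness of $f$.} Consider the set of $(t,u)$ with $|t-1|\leq\frac14$ and $u$ within $\frac1{20}$ of the hemisphere $S\cap\{u_n\geq0\}$. On this set $w\geq\frac14$ if $\beta$ is small. By \eqref{eq:lorentz}, the boundary of $T\mathcal C_K$ is given there by
\[
t^2-|u|^2=\beta(t-u_n)^2+4w^2R_\tau\big(u'/(2w)\big).
\]
The right-hand side tends to $0$ in $C^s$ as $(\beta,\tau)\to(0,0)$, and $t=|u|$ is a simple root of the left-hand side. By the implicit function theorem, $h-|u|\to0$ in $C^s$ near the hemisphere. Thus $\|f\|_{C^s}\to0$, and (3) follows from \eqref{eq:jackson} for all small $\beta$ and $\tau$.

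In the analytic case the same equation makes sense for complex $(t,u)$ in the same ranges, where $|u|^2$ means $\sum u_i^2$ and $\Re w\geq\frac14$. By Rouch\'e's theorem, $h-|u|$ extends holomorphically to the complex $\frac1{20}$-neighborhood of the hemisphere and tends to $0$ uniformly there. Fix a smooth function $\zeta$ supported in $[0.97,1.03]$ and equal to $1$ on $[0.99,1.01]$. Let $F$ be the even function on $\RR^n$ equal to $\zeta(|v|)\chi(v_n)(h(v)-|v|)$ for $v_n\geq0$. Then $F|_S=f$. By Cauchy's estimates, $F$ is $o(1)$ times a function satisfying the hypotheses of Lemma~\ref{lem:analytic}. This gives the analytic version of (3).

\emph{The inequality $H\leq h$.} Now fix $\beta>0$ and let $\tau\to0$. By \eqref{eq:lorentz}, the cone over the paraboloid $\{y\geq|x|^2\}$ is the epigraph of a function $h_\beta$ whose value at $u\in S$ is the positive root of $t^2-1=\beta(t-u_n)^2$. Explicitly,
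\[
h_\beta(u)=\frac{\sqrt{1-\beta+\beta u_n^2}-\beta u_n}{1-\beta}.
\]
The equation shows that $h_\beta(u)>1$ for $u\neq e_n$. The formula shows that $h_\beta(u)>h_\beta(-u)$ for $u_n<0$.

For $u\in S\setminus\{-e_n\}$ the point $(h_\beta(u),u)$ has $w>0$. A point strictly inside or strictly outside the paraboloid has the same position relative to $K_\tau$ once $\tau$ is small. Hence $h(u)\to h_\beta(u)$. Convex functions that converge on a dense subset of $\RR^n$ converge uniformly on compact sets, so $h\to h_\beta$ uniformly on $S$. For small $\tau$ we therefore have
\[
h(u)>1\quad\text{if }u_n\leq\tfrac12,\qquad\qquad h(u)>h(-u)\quad\text{if }u_n\leq-\tfrac14 .
\]
If $u_n\geq\frac12$, then $H(u)=h(u)$. If $-\frac14\leq u_n\leq\frac12$, then $H(u)$ is a convex combination of $1$ and $h(u)$. If $u_n\leq-\frac14$, then it is a convex combination of $1$ and $h(-u)$. This proves (2).
\end{proof}

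\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $z\in\partial K$. Apply Lemma~\ref{lem:local} with $\delta=\eta/4$ in the $C^s$ case. In the analytic case take $s=3$ and $\delta=\min(\eta/4,\alpha)$. Here $\eta$ and $\alpha$ come from Theorem~\ref{thm:radicals}. The objects $T,h,H$ do not depend on the degree, and $\frac12\leq H\leq2$. Let $\Gamma':=\{u\in S:u_n\geq\frac78\}$.

\emph{Approximating $H$.} We claim that for all large $d=2^J$ there is a hyperbolic nested quadratic $p$ of degree $d$ with
\begin{equation}\label{eq:onesided}
\lambda_p\leq H+\varepsilon_d\ \text{ on }S,\qquad\lambda_p\geq H-\varepsilon_d\ \text{ on }\Gamma',
\end{equation}
where $\varepsilon_d=d^{-s}$ in the $C^s$ case and $\varepsilon_d=e^{-cd}$ in the analytic case. In the first case this is Theorem~\ref{thm:radicals}(2). In the second case we take
\[
\varphi(u):=\sum_{d/3\leq i\leq d/2}\binom{d/2}{i}u_n^{2i}\,|u'|^{d-2i}.
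\]
On $S$ this is the probability that at least two thirds of $d/2$ independent trials succeed, each with probability $u_n^2$. Since $(\frac34)^2<\frac23<(\frac78)^2$, Hoeffding's inequality gives $\varphi\leq e^{-cd}$ on $S\setminus\Gamma$ and $\varphi\geq1-e^{-cd}$ on $\Gamma'$. For large $d$, the function $\varphi-1-\omega$ is therefore negative on $S\setminus\Gamma$. By Theorem~\ref{thm:radicals}(3), it is at most $\sigma^{-d/2}$ on $\Gamma$ and at least $-e^{-cd}-\sigma^{-d/2}$ on $\Gamma'$. Now \eqref{eq:onesided} follows from Theorem~\ref{thm:radicals}(1), after decreasing $c$.

\emph{Returning to $K$.} Replace $p$ by $p(t,u/(1+2\varepsilon_d))$. By \eqref{eq:onesided} and Lemma~\ref{lem:local}(2), we now have $\lambda_p\leq h$ everywhere and $\lambda_p\geq h-5\varepsilon_d$ on $\Gamma'$. In particular $\Lambda_p\supseteq T\mathcal C_K$, so $T\ee$ is interior to $\Lambda_p$. By Theorem~\ref{thm:classical}(1), the form $p_z:=p\circ T$ is hyperbolic and its cone $T^{-1}\Lambda_p$ contains $\mathcal C_K$. This means that $\lambda_{p_z}\leq\gamma_K$.

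The function $\Phi(t,u):=t-h(u)$ is superadditive and vanishes on the boundary of $T\mathcal C_K$. Put $b:=\Phi(T\ee)>0$. Since $T(1,z)=(1,e_n)$, there are a neighborhood $U_z$ of $z$ in $\partial K$ and a number $\mu_0>0$, both independent of $d$, with the following property. For $v\in U_z$ and $0\leq\mu\leq\mu_0$, the point $(t,u):=T(1-\mu,v)$ satisfies $0<|u|\leq2$ and $u/|u|\in\Gamma'$. For such a point,
\[
t-\lambda_p(u)\leq\Phi(t,u)+10\varepsilon_d\leq\Phi(T(1,v))-\mu b+10\varepsilon_d=-\mu b+10\varepsilon_d .
\]
For large $d$ we may take $\mu=11\varepsilon_d/b$, which makes the right-hand side negative. Thus $(1-\mu,v)\notin\Lambda_{p_z}$, that is, $\lambda_{p_z}(v)>1-11\varepsilon_d/b$ for all $v\in U_z$.

\emph{Gluing.} Cover $\partial K$ by finitely many neighborhoods $U_{z_1},\dots,U_{z_k}$, and in the analytic case let $c$ be the least of the corresponding constants. The product $p^*:=p_{z_1}\cdots p_{z_k}$ is hyperbolic of degree $k2^J$ and satisfies
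\[
(1-C\varepsilon_d)\gamma_K\leq\lambda_{p^*}\leq\gamma_K
\]
on $\partial K$, and hence on $\RR^n$. Every large integer lies between $k2^J$ and $k2^{J+1}$ for some $J$, so this proves all three statements in large degree. The remaining degrees are covered by taking $K'$ to be a ball and enlarging $C$.
\end{proof}

\section{Optimality of hyperbolic approximations}\label{sec:lower}

We give two lower bounds. The first counts intersections with a curve and shows that our rates are sharp. The second uses the reality of all the roots, and is responsible for the dependence on the dimension.

\subsection{Smooth bodies}
Write $u(\theta):=(\cos\theta,\sin\theta,0,\dots,0)$.

\begin{lemma}\label{lem:bezout}
Let $p$ be hyperbolic of degree at most $d$, and let $q$ be a real trigonometric polynomial of degree at most $k$, where $k\geq1$. For every integer $L>dk$ and every $\varepsilon>0$,
\[
\max_\theta|\lambda_p(u(\theta))-q(\theta)-\varepsilon\cos L\theta|\geq\varepsilon .
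\]
\end{lemma}

\begin{proof}
Suppose not. Then for all small $c\in\RR$ the function $\lambda_p(u(\theta))-q(\theta)-c$ alternates in sign at the points $j\pi/L$, so it has at least $2L$ zeros on the circle. These are zeros of $p(q(\theta)+c,u(\theta))$, a trigonometric polynomial of degree at most $dk$, which must therefore vanish identically. As this holds for all small $c$, we get $p(\cdot,u(0))\equiv0$. This contradicts $p(\ee)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound follows from \eqref{eq:jackson} and Theorem~\ref{thm:radicals}(2) with $H=\gamma_K$.

If $\delta$ is small, every even function within $\delta$ of $1$ in $C^s(S)$ is the gauge of a positively curved convex body. The functions $Y_L(u):=\Re(u_1+iu_2)^L$ satisfy $\|Y_L\|_{C^s(S)}\leq CL^s$. Take the even integer $L\in\{d+1,d+2\}$ and put $\gamma_K:=1+cL^{-s}Y_L$ with $c$ small. Then $K\in\mathcal K_s(\delta)$, and Lemma~\ref{lem:bezout} with $q=1$ gives $E_d(K)\geq cL^{-s}$.

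For the last assertion put $L_j:=2^{j!}$ and $\varepsilon_j:=cj^{-2}L_j^{-s}$, and let $\gamma_K:=1+\sum_{j\geq1}\varepsilon_jY_{L_j}$. Apply Lemma~\ref{lem:bezout} with $d_j:=L_j/(2L_{j-1})$ and with $q$ the partial sum up to index $j-1$. For large $j$ this gives
\[
E_{d_j}(K)\geq\varepsilon_j-\sum_{i>j}\varepsilon_i\geq\varepsilon_j/2=d_j^{-s-o(1)}.\qedhere
\]
\end{proof}

\begin{remark}
The gauges $1+ce^{-L}Y_L$ are uniformly analytic. By Lemma~\ref{lem:bezout}, the exponential rate in Theorem~\ref{thm:main}(2) is also of the right type in the worst case.
\end{remark}

\subsection{A round body with bumps at every scale}
Fix $\delta\in(0,1)$ and put $m:=n-1$. Choose a smooth radial function $b:\RR^m\to[0,1]$ with $b(0)=1$ and compact support in $\{|z|<\frac14\}$, using the same radial profile in every dimension. The operator norm of its Hessian is bounded by an absolute constant $B\geq1$. Set
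\[
a:=\frac\delta{2B},\qquad\tau:=\frac{\sqrt a}8,\qquad\rho_j:=\frac{\tau^j}4,\qquad k:=\left\lfloor\frac m4\right\rfloor,\qquad\kappa:=\frac{k\log2}9 .
\]
Choose $n_0=n_0(\delta)$ so that $a\kappa\geq3$ and $\kappa\geq n/200$ for $n\geq n_0$. We assume $n\geq n_0$ from now on.

Let $V$ be a maximal subset of the closed unit ball of $\RR^m$ with pairwise distances at least $\frac12$. Comparing volumes gives $|V|\geq2^m$. The space of polynomials of degree at most $k$ on $\RR^m$ has dimension
\[
\binom{m+k}k\leq4^k\left(\tfrac54\right)^{m+k}\leq\left(\tfrac54\cdot5^{1/4}\right)^m<2^m .
\]
So some nonzero signed measure on $V$ annihilates this space, as in the argument of Lorentz \cite{Lor} used in \cite{MMV}. Normalizing its positive and negative parts, we obtain probability measures $\nu_+,\nu_-$ on disjoint sets $V_+,V_-\subseteq V$ such that
\begin{equation}\label{eq:moments}
\int q\,d\nu_+=\int q\,d\nu_-\qquad\text{whenever }\deg q\leq k .
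\end{equation}

We place bumps at the points of $V_-$, and smaller copies of the whole configuration at the points of $V_+$. Let $X_0:=\{0\}$ and $X_{j+1}:=X_j+\rho_jV_+$. A \emph{cell of level $j$} is a closed ball of radius $2\rho_j$ centered at a point $x\in X_j$. Its \emph{children} are the cells of level $j+1$ centered at the points $x+\rho_jv$ with $v\in V_+$. The only cell of level $0$ is $Q_0=\{|y|\leq\frac12\}$. Define
\[
\psi_J(y):=-a\sum_{j<J}\rho_j^2\sum_{x\in X_j}\sum_{v\in V_-}b\left(\frac{y-x}{\rho_j}-v\right),\qquad\psi:=\lim_{J\to\infty}\psi_J .
\]
For $x\in X_j$, the open balls of radius $\rho_j/4$ around the points of $x+\rho_jV$ are disjoint and lie in the cell centered at $x$. Those indexed by $V_-$ contain the supports of its bumps. Those indexed by $V_+$ contain its children, because $\tau<\frac18$. Hence all bumps have disjoint supports, and a cell of level $j$ meets no bump of smaller level. It follows that $\|D^2\psi_J\|\leq\delta/2$ and $|\psi-\psi_J|\leq a\rho_J^2$, and that
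\begin{equation}\label{eq:psi}
\begin{gathered}
-a\rho_j^2\leq\psi\leq0\quad\text{on every cell of level }j,\\
\psi(x+\rho_jv)=-a\rho_j^2\quad\text{for }x\in X_j,\ v\in V_- .
\end{gathered}
\end{equation}

Let $g(y):=\sqrt{1+|y|^2}$ be the Euclidean norm in the chart $u=(y,1)$. On $Q_0$ its Hessian satisfies $\frac12I\preceq D^2g\preceq I$.

\begin{proposition}\label{prop:curse}
There are $c,C>0$, depending only on $\delta$, such that every hyperbolic polynomial $p$ of degree at most $d$ satisfies
\[
\max_{y\in Q_0}|\lambda_p(y,1)-g(y)-\psi(y)|\geq c\,d^{-C/n}.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon$ be the left-hand side. After replacing $p$ by $p(t+\varepsilon u_n,u)$ we have
\begin{equation}\label{eq:sandwich}
g+\psi-2\varepsilon\leq\lambda_p(\cdot,1)\leq g+\psi\qquad\text{on }Q_0 .
\end{equation}
For $\beta\geq0$ define
\[
W_\beta(y):=e^{-\beta g(y)}M_p\big(\beta(y,1)\big)=\sum_ie^{\beta(\lambda_i(y,1)-g(y))}.
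\]
By \eqref{eq:sandwich} and $\psi\leq0$, for $\beta'\geq\beta\geq0$ we have
\begin{equation}\label{eq:monotone}
W_{\beta'}\leq e^{(\beta'-\beta)\psi}\,W_\beta\leq W_\beta\leq d\qquad\text{on }Q_0 .
\end{equation}
Put $\beta_j:=\kappa/\rho_j^2$. We claim that every cell $Q$ of level $j$ has a child $Q'$ with
\begin{equation}\label{eq:loss}
\max_{Q'}W_{\beta_{j+1}}\leq e^{-a\kappa/4}\max_QW_{\beta_j}.
\end{equation}
Let $x$ be the center of $Q$, let $\mu:=\max_QW_{\beta_j}$, and put $G(z):=W_{2\beta_j}(x+\rho_jz)$. By \eqref{eq:monotone} and \eqref{eq:psi},
\begin{equation}\label{eq:real}
G(z)\leq\mu\ \text{ for real }|z|\leq2,\qquad G(v)\leq\mu e^{-a\kappa}\ \text{ for }v\in V_- .
\end{equation}

\emph{Step 1: $G$ is close to a polynomial of degree $k$.} Let $z\in\CC^m$ with $|z|\leq2$, and put $w:=x+\rho_jz$. Then $|\Im w|\leq\frac12$, so the principal branch $g(w)=(1+\sum w_i^2)^{1/2}$ is holomorphic. It satisfies
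\[
\Re g(w)\geq\sqrt{1+|\Re w|^2-|\Im w|^2}\geq g(\Re w)-|\Im w|^2 .
\]
Together with Lemma~\ref{lem:ridge}, this shows that $G$ is holomorphic on the complex ball of radius $2$, with
\[
|G(z)|\leq G(\Re z)\,e^{2\kappa|\Im z|^2}\leq\mu e^{8\kappa}.
\]
By Cauchy's estimates, the Taylor polynomial of $G$ at $0$ of degree $k$ is within $\mu e^{8\kappa}2^{-k}=\mu e^{-\kappa}$ of $G$ on the unit ball.

\emph{Step 2: $G$ is small at the center of some child.} Step 1, \eqref{eq:moments} and \eqref{eq:real} give
\[
\int G\,d\nu_+\leq\int G\,d\nu_-+2\mu e^{-\kappa}\leq3\mu e^{-a\kappa}.
\]
So there is $v\in V_+$ with $G(v)\leq3\mu e^{-a\kappa}$. Let $Q'$ be the corresponding child.

\emph{Step 3: $G$ is small on that child.} By Lemma~\ref{lem:ridge} and $D^2g\preceq I$, the function $\log G(z)+\kappa|z|^2$ is convex for real $|z|\leq2$. The child $Q'$ corresponds to the points $z=v+\xi$ with $|\xi|\leq2\tau$. For these points $|v+2\xi|\leq2$, and so
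\begin{align*}
\log G(v+\xi)&\leq\tfrac12\log G(v)+\tfrac12\log G(v+2\xi)+\kappa|\xi|^2\\
&\leq\log\mu+\tfrac12\log3-\tfrac12a\kappa+\tfrac1{16}a\kappa\leq\log\mu-\tfrac14a\kappa .
\end{align*}
The last inequality uses $a\kappa\geq3$. Since $\beta_{j+1}\geq2\beta_j$, claim \eqref{eq:loss} follows from \eqref{eq:monotone}.

\emph{Conclusion.} Iterating \eqref{eq:loss}, we find for every $J$ a cell of level $J$ on which $W_{\beta_J}\leq d\,e^{-Ja\kappa/4}$. On the same cell, the term of the largest root together with \eqref{eq:sandwich} and \eqref{eq:psi} gives $W_{\beta_J}\geq\exp(-a\kappa-2\kappa\varepsilon/\rho_J^2)$. Take $J:=9+\lfloor4\log d/(a\kappa)\rfloor$, so that $d\,e^{-Ja\kappa/4}\leq e^{-2a\kappa}$. Comparing the two bounds yields
\[
\varepsilon\geq\frac{a\rho_J^2}2\geq\frac{a\tau^{18}}{32}\;d^{-8\log(1/\tau)/(a\kappa)}.
\]
Since $\kappa\geq n/200$, this proves the proposition.
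\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
(1) Let $\Psi_J(u):=|u_n|\,\psi_J(u'/u_n)$, extended by $0$ to $u_n=0$, and define $\Psi$ from $\psi$ in the same way. The functions $\delta g\pm\psi_J$ are convex, because $\psi_J$ is supported in $Q_0$ and $\|D^2\psi_J\|\leq\delta/2$. Hence $\delta|u|\pm\Psi_J$ is convex on each of the half-spaces $\pm u_n>0$. It equals $\delta|u|$ near every nonzero point with $u_n=0$. It is therefore convex on every line that misses the origin, and by continuity on all of $\RR^n$.

Letting $J\to\infty$, we see that $|u|+\Psi(u)$ is the gauge of a $\delta$-round convex body $K$. We have $\gamma_K(y,1)=g(y)+\psi(y)$, and $|(y,1)|\leq2$ on $Q_0$. The claim follows from Proposition~\ref{prop:curse}.

(2) Take $\delta=\frac12$, and let $c,C$ be the constants of Proposition~\ref{prop:curse}. Fix a smooth convex body $L$ with a flat face such that $\gamma_L(y,1)=1$ on $Q_0$. Let $J\geq0$ be the least integer with $2a\rho_J^2\leq c\,d^{-C/n}$. Put $\theta:=\rho_J^{s-2}$ and define $K_d$ by
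\[
\gamma_{K_d}:=\gamma_L+\theta\,(|u|+\Psi_J).
\]
The bumps of level $j<J$ contribute $O(\theta\rho_j^{2-s})$ to the $C^s$ norm. These contributions form a geometric series, so the gauges are bounded in $C^s(S)$ uniformly in $d$. They are also at least $\gamma_L$.

Suppose that $p$ is hyperbolic of degree at most $d$, and put $\varepsilon:=\|\gamma_{K_d}-\lambda_p\|_\infty$. The hyperbolic polynomial $p(\theta t+u_n,u)$ has largest root $(\lambda_p(u)-u_n)/\theta$. On $Q_0$ this root is within $2\varepsilon/\theta+a\rho_J^2$ of $g+\psi$. Proposition~\ref{prop:curse} gives $2\varepsilon/\theta\geq a\rho_J^2$. By the minimality of $J$ we conclude that $\varepsilon\geq a\rho_J^s/2\geq c'd^{-Cs/(2n)}$ for some $c'=c'(s)>0$.
\end{proof}

\section{Applications and Examples}\label{sec:apps}

\subsection{Algebraic bodies}
Theorem~\ref{thm:main}(2) applies to every positively curved body bounded by a nonsingular real algebraic hypersurface. It also applies to every positively curved polygauge body of \cite{MMV}. All these bodies can be approximated within $\varepsilon$ by hyperbolic bodies of degree $O(\log(1/\varepsilon))$. This answers, for positively curved bodies, the second question of the introduction.

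\begin{example}
The body $K=\{x\in\RR^n:\sum_i(x_i^4+x_i^2)\leq1\}$ is analytic and positively curved. It is not a hyperbolic body of any degree. Indeed, the plane quartic $x_1^4+x_1^2+x_2^4+x_2^2=1$ is smooth, hence irreducible. So if $p(1,\cdot)$ vanishes on $\partial K$, then $p(1,x_1,0,\dots,0)$ is divisible by $x_1^4+x_1^2-1$, which has nonreal roots. Nevertheless $E_d(K)\leq Ce^{-cd}$.
\end{example}

\begin{remark}
The polynomials of Theorem~\ref{thm:main}(3) need not be expanded. Their forms $q_j$ have $O(d^{n-1})$ coefficients in total, the same order as a polygauge body of degree $d$. For fixed $K$, the barrier $-\log|p|$ can therefore be evaluated with $O(d^{n-1})$ operations.
\end{remark}

\subsection{Comparison with spectrahedra}
In the plane, Theorem~\ref{thm:classical}(2) turns a hyperbolic body of degree $d$ into a spectrahedron defined by $d\times d$ matrices. So positively curved planar bodies are approximated within $\varepsilon$ by linear matrix inequalities of size $O(\varepsilon^{-1/s})$ in the $C^s$ case with $s>2$, and of size $O(\log(1/\varepsilon))$ in the analytic case. No auxiliary variables are needed.

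For $n\geq4$, the following count, in the spirit of \cite{OC,RRSW}, shows that the matrix size must exceed the hyperbolic degree $\varepsilon^{-1/s}$ by a power of $1/\varepsilon$.

\begin{proposition}\label{prop:spectrahedra}
Let $s$ and $\delta$ be as in Theorem~\ref{thm:sharp}, and let $\varepsilon>0$ be small. Suppose that the gauge of every $K\in\mathcal K_s(\delta)$ is within $\varepsilon$ of a function $\lambda_{\max}(\sum_iu_iA_i)$, where the $A_i$ are real symmetric $N\times N$ matrices. Then $N^2\log(1/\varepsilon)\geq c\,\varepsilon^{-(n-1)/s}$, with $c=c(n,s,\delta)>0$.
\end{proposition}

\begin{proof}
Evaluating at $\pm e_i$ gives $\|A_i\|\leq2$. Round each $A_i$ to an $(\varepsilon/n)$-net in the operator norm. This produces at most $(C/\varepsilon)^{nN^2}$ functions that approximate every gauge in the class within $2\varepsilon$. On the other hand, we can place bumps of height $\pm3\varepsilon$ on $c\,\varepsilon^{-(n-1)/s}$ disjoint antipodal pairs of caps of radius $C\varepsilon^{1/s}$. Every choice of signs gives a body in $\mathcal K_s(\delta)$, and different choices give gauges at distance $6\varepsilon$. Comparing the two counts proves the claim.
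\end{proof}

\end{document}
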